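\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\gr}{\gamma_{\mathrm{res}}}
\newcommand{\gp}{\gamma_{\mathrm{pool}}}
\newcommand{\MSW}{\mathrm{MSW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf Ironing and the Exact Efficiency Loss of\\ Revenue Optimal Auctions with I.I.D.\ Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much welfare a revenue optimal auction loses because of ironing, and whether competition removes this loss. A seller offers $S$ identical items to $N\ge S$ unit-demand buyers with i.i.d.\ values. The prior has at most $K$ support points, the largest at most $r$ times the smallest. We determine the worst case efficiency loss ratio (ELR) over such priors for all $r$, $K$, $N$, and $S$. It is the larger of two explicit quantities, one due to a reserve price and one due to pooling. For $K\ge3$, the first strictly decreases with $N$ and the second strictly increases. The worst case ELR is therefore U-shaped in $N$, and it has a positive limit, which we compute. This corrects the exponential decay stated by Abhishek and Hajek for a single item. For fixed $S$ and $r\to\infty$, the number of buyers that minimizes the worst case ELR is $\Theta(r^{1/(K-1+1/S)})$ for each finite $K\ge3$, and is asymptotic to $S(\ln r)^2/\ln\ln r$ if the support size is unrestricted.
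\end{abstract}

\section{Introduction}
A seller who maximizes revenue from identically distributed buyers departs from efficiency in two ways. She withholds items from buyers below a reserve price. If the prior is irregular, she also \emph{irons} it \cite{Myerson81}: buyers with different values are pooled, and a lottery decides among them. The first distortion fades as buyers are added, because some bids are then likely to exceed the reserve. It is natural to expect the same of the second.

We study the welfare cost of the second distortion. Our measure is the efficiency loss ratio (ELR) of Abhishek and Hajek \cite{AH10}, which is the fraction of the maximum social welfare that an optimal auction gives up. As in \cite{AH10}, the worst case is taken over priors with at most $K$ values, all within a factor $r$ of each other.

For one item and i.i.d.\ buyers, \cite{AH10} gives a formula for the worst case ELR and concludes that it is $O((1-1/r)^N)$. That analysis breaks ties between equal ironed virtual values in favor of the higher true value, so that ironing appears to cost nothing. Inside an ironed interval, however, this rule loses revenue. Example~\ref{ex:one} below has three values and twenty buyers, and \emph{every} optimal auction for it loses more than $9\%$ of the welfare, where the stated bound is about $0.3\%$. The calculations of \cite{AH10} correctly describe the loss from the reserve price. They leave out the loss from pooling.

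Other related work compares different quantities. Aggarwal, Goel, and Mehta \cite{AGM09} count the extra buyers that an optimal auction needs to match the efficient welfare. Their priors have a monotone hazard rate and need no ironing. Kleinberg and Yuan \cite{KY13} bound the ratio of revenue to maximum welfare, and Loertscher and Muir \cite{LM22} explain rationing by a monopolist through ironing. Closest to our setting, Anunrojwong, Balseiro, and Besbes \cite{ABB23} find the largest share of the maximum welfare that can be guaranteed as revenue when i.i.d.\ values lie in a known interval. Anunrojwong \cite{A27} extends this to identical items. These two papers also find a transition from reserve prices to pooling, and our extremal priors for pooling are irregular modifications of their shifted equal-revenue priors. Their worst case priors are regular, and their seller pools because she does not know the prior. Their results give upper bounds on the ELR that improve as $N$ grows, but they give no lower bound (see Section~\ref{sec:discussion}).

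Our contributions are as follows. We find the worst case ELR for $S$ identical items and $N$ i.i.d.\ buyers, for all $r$ and $K$. It is the larger of a reserve term and a pooling term, so a prior that combines exclusion with any number of ironed intervals does no more harm than one of two simple types of prior. For $K\ge3$, we show that the pooling term strictly \emph{increases} with $N$. Beyond a finite market size, every additional buyer thus worsens the efficiency guarantee. We compute the limit as $N\to\infty$. When $r$ is also large, unlimited competition improves the guaranteed share of welfare only from the single buyer value $1/K$ to $1/(K-1)$. Finally, we find how the best market size grows with $r$.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prelim} describes what all optimal auctions have in common. Section~\ref{sec:elr} states the results. Section~\ref{sec:discussion} comments on them and Section~\ref{sec:conclusion} summarizes them. The longer proofs are in the appendices.

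\section{Model, Definitions, and Notation}\label{sec:model}
There are $S\ge1$ identical items and $N\ge S$ risk neutral buyers with quasilinear payoffs, each of whom wants one item. Their private values are i.i.d.\ with support $x_1>\dots>x_k>0$; note that we list values in decreasing order. Let $s_i$ be the probability that a value is at least $x_i$, and let $s_0=0$. Define $v(u)\triangleq x_i$ for $u\in(s_{i-1},s_i]$. A buyer can then be thought of as drawing a uniform \emph{quantile} $u\in(0,1]$ and having value $v(u)$. For $r>1$ and $K\ge2$, let $\mathcal D_{r,K}$ be the set of priors with $k\le K$ and $x_1\le rx_k$. We allow $K=\infty$, which admits every finite $k$.

Let $B_{n,u}$ be a Binomial$(n,u)$ random variable. For $n\ge0$, define
\[
P_n(u)\triangleq\E\min\{S,B_{n,u}\},\qquad y_n(u)\triangleq P_n'(u).
\]
For $n\le S$ we have $P_n(u)=nu$. For $n\ge1$ we have $y_n(u)=n\,\Prob[B_{n-1,u}\le S-1]$. For $n>S$,
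\begin{equation}\label{eq:yprime}
y_n'(u)=-c_nu^{S-1}(1-u)^{n-S-1},\qquad c_n\triangleq n(n-1)\tbinom{n-2}{S-1}.
\end{equation}
Thus $P_N$ is concave and increases strictly from $0$ to $S$, and $p(u)\triangleq P_N(u)/u$ is nonincreasing with $p(0+)=N$. An efficient auction serves the $S$ lowest quantiles, so the maximum social welfare is $\MSW=\int_0^1y_Nv$.

An \emph{auction} is a direct mechanism that is Bayesian incentive compatible and interim individually rational. It may be randomized and asymmetric. It is \emph{optimal} if it maximizes expected revenue. Let $Q_i$ be the sum, over buyers, of the probability of winning given the value $x_i$, and let $Q(u)\triangleq Q_i$ on $(s_{i-1},s_i]$. The auction realizes the welfare $W=\int_0^1Qv$, and its ELR is $1-W/\MSW$.

The \emph{worst case ELR}, denoted by $\eta(r,K,N,S)$, is the supremum over $\mathcal D_{r,K}$ of the smallest ELR of an optimal auction. As in \cite{AH10}, the seller is thus assumed to choose the most efficient of her optimal auctions.

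\section{Preliminaries on Ironing}\label{sec:prelim}
This section recalls the theory of Myerson \cite{Myerson81}, in the quantile form of Bulow and Roberts \cite{BR89}. Let $R_i\triangleq s_ix_i$ and $R_0\triangleq0$. We use the following fact about finite supports \cite[Proposition~1]{AH10}. An allocation rule can be implemented if and only if each buyer's interim winning probability is nondecreasing in his value, and the largest revenue it then yields is $\sum_iQ_i(R_i-R_{i-1})$.

Let $\overline R$ be the least concave majorant of the points $(s_i,R_i)$, $0\le i\le k$. A \emph{block} is a maximal interval $(a,a']$ on which $\overline R$ is affine. The slope of $\overline R$ on a block is the ironed virtual value of the types in it. The first block is always $(0,s_1]$. Let $b$ be the smallest maximizer of $\overline R$, so that the blocks in $(0,b]$ are those with positive slope.

Consider the rule that serves the blocks in $(0,b]$ in order, with a uniform lottery inside a block, and serves nobody else. Its function $Q^*$ equals $(P_N(a')-P_N(a))/(a'-a)$ on each block $(a,a']\subseteq(0,b]$, and vanishes on $(b,1]$. Let $W^*$ be its welfare.

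\begin{proposition}[essentially \cite{Myerson81}]\label{prop:structure}
The rule $Q^*$ is optimal. Every optimal auction satisfies $W\ge W^*$ and the following:
\begin{enumerate}[(i)]
\item $\int_0^aQ=P_N(a)$ at each block endpoint $a\le b$;
\item $Q_i=Q_{i+1}$ whenever $R_i<\overline R(s_i)$;
\item $Q=0$ on the blocks with negative slope.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\phi_i$ be the slope of $\overline R$ on $(s_{i-1},s_i]$, and put $Q_{k+1}=\phi_{k+1}=0$. The expected number of winners with value at least $x_i$ is $C_i\triangleq\int_0^{s_i}Q\le P_N(s_i)$. Summing by parts, the revenue is at most
\begin{align*}
\sum_i(Q_i-Q_{i+1})R_i&\le\sum_i(Q_i-Q_{i+1})\overline R(s_i)=\sum_i\phi_i(C_i-C_{i-1})\\
&\le\sum_i(\phi_i^+-\phi_{i+1}^+)C_i\le\sum_i(\phi_i^+-\phi_{i+1}^+)P_N(s_i).
\end{align*}
The rule $Q^*$ gives equality throughout, so every optimal auction does too. The three inequalities give (ii), (iii), and (i), respectively. On each block in $(0,b]$, the functions $Q$ and $v$ are nonincreasing, and $Q$ has mean $Q^*$ by (i). Chebyshev's integral inequality then gives $W\ge W^*$.
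\end{proof}

Condition (ii) is missing from the equality statement in \cite[Proposition~2]{AH10}. It is vacuous for regular priors, but in general it has a large effect.

\begin{example}\label{ex:one}
Let $S=1$ and $N\ge3$, and let the values $4,2,1$ have probabilities $\frac1{2N},\frac1{2N},1-\frac1N$. Then $R_1=R_2=2/N<R_3=1$. The values $2$ and $1$ form one block of positive slope, and $R_2<\overline R(s_2)$. Every optimal auction therefore always sells the item, and has $Q_2=Q_3$. With $A=(1-\frac1{2N})^N$ and $B=(1-\frac1N)^N$,
\[
\mathrm{ELR}=\frac{A-B-A/(2N-1)}{4-2A-B}.
\]
This is about $0.094$ for $N=20$, and it tends to about $0.099$ as $N\to\infty$. The bound in the proof of \cite[Corollary~3]{AH10} is $(3/4)^N$, which is about $0.003$ for $N=20$.
\end{example}

\section{Efficiency Loss with Ironing}\label{sec:elr}
\subsection{The worst case ELR}
We define two quantities, each a ratio of lost welfare to realized welfare. Given a grid $s_1\le\dots\le s_K=1$, write $\Delta_i\triangleq P_N(s_i)-P_N(s_{i-1})$. The \emph{reserve term} is
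\begin{equation}\label{eq:res}
\gr\triangleq\max_{1/r=s_1\le\dots\le s_K=1}\ \frac1{p(1/r)}\sum_{i=2}^K\frac{\Delta_i}{s_i}.
\end{equation}
It comes from equal-revenue priors under which only the top value is served. For $S=1$, the ratio $\gr/(1+\gr)$ is the formula of \cite[Proposition~6]{AH10}.

For $a\in(0,1)$ and $u\in(0,1]$, let
\[
\omega_a(u)\triangleq\min\Big\{1,\frac{a(1-u)}{u(1-a)}\Big\},\qquad\text{and let}\quad\sigma\triangleq\frac S{r-1}.
\]
The \emph{pooling term} is defined by
\begin{equation}\label{eq:pool}
1+\gp\triangleq\sup_{\substack{0<s_1<1\\ s_1\le\dots\le s_K=1}}\
\frac{\sigma+P_N(s_1)+\sum_{i=2}^K\Delta_i\,\omega_{s_1}(s_i)}
{\sigma+P_N(s_1)+\frac{S-P_N(s_1)}{1-s_1}\sum_{i=2}^K(s_i-s_{i-1})\,\omega_{s_1}(s_i)}.
\end{equation}
It comes from priors with values close to $1+(r-1)\omega_{s_1}(s_i)$, under which all values but the top one are pooled. Both terms are nondecreasing in $K$, and for $K=\infty$ we take their limits. In particular, $\gr=\frac1{p(1/r)}\int_{1/r}^1y_N(u)\,du/u$ when $K=\infty$.

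\begin{proposition}\label{prop:main}
For all $r>1$, $2\le K\le\infty$, and $N\ge S\ge1$,
\[
\eta(r,K,N,S)=\frac{\gamma}{1+\gamma},\qquad\text{where }\gamma=\max\{\gr,\gp\}.
\]
The same formula holds if the seller chooses her least efficient optimal auction.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:r}
For finite $K$,
\[
\sup_r\eta(r,K,N,S)=\lim_{r\to\infty}\eta(r,K,N,S)=1-\frac1{K-1+S/N}.
\]
\end{corollary}
\begin{proof}
By definition, $\eta$ is nondecreasing in $r$. We have $\Delta_i/s_i\le p(s_i)\le p(s_1)$, $\omega_{s_1}(s_i)\le s_1/s_i$, and $\omega_{s_1}(1)=0$. Hence $\gp\le K-2$ and $\gr\le K-2+S/p(1/r)$. The grid $s_i=r^{-(K-i)/(K-1)}$ shows that $\gr\to K-2+S/N$.
\end{proof}
The case $K=2$ is the bound $S/(S+N)$ of \cite{AH10}, and the case $N=S=1$ is their bound $1-1/K$.

\subsection{Dependence on the number of buyers}
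For $K=2$ there is nothing to pool, and $\gp=0$. With three or more values, the two terms move in opposite directions.

\begin{proposition}\label{prop:U}
Fix $r>1$, $S\ge1$, and $3\le K\le\infty$. As a function of $N\ge S$, the term $\gr$ strictly decreases to $0$, and the term $\gp$ strictly increases from $0$. Let $N_0>S$ be the smallest $N$ for which $\gp\ge\gr$. Then $\eta(r,K,N,S)$ is strictly decreasing for $S\le N<N_0$ and strictly increasing for $N\ge N_0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:U}.
\end{proof}

The reason for the increase is as follows. With more buyers, one can choose a prior that keeps the efficient winners' values as they were, and puts the additional probability on low values. The lottery among the pooled buyers is then more likely to select one of these.

To describe the limit, let $P_\infty(\lambda)\triangleq\E\min\{S,Z_\lambda\}$, where $Z_\lambda$ is Poisson with mean $\lambda$. For finite $K$, let
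\begin{equation}\label{eq:limit}
\gamma_\infty\triangleq\sup_{0<\lambda_1\le\dots\le\lambda_{K-1}}\
\frac{\lambda_1\sum_{i=2}^{K-1}\big(P_\infty(\lambda_i)-P_\infty(\lambda_{i-1})\big)/\lambda_i}{\sigma+P_\infty(\lambda_1)}.
\end{equation}
For $K=\infty$, the sum is replaced by its supremum $\int_{\lambda_1}^\infty P_\infty'(t)\,dt/t$.

\begin{proposition}\label{prop:limit}
For all $r>1$, $S\ge1$, and $3\le K\le\infty$, we have $\lim_{N\to\infty}\eta(r,K,N,S)=\gamma_\infty/(1+\gamma_\infty)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\begin{corollary}\label{cor:limit}
For $K\ge3$ and every $S$, the limit in Proposition~\ref{prop:limit} is at least $(r-1)/(7r+11)$. For fixed $S$ and finite $K\ge3$, it tends to $1-1/(K-1)$ as $r\to\infty$.
\end{corollary}
\begin{proof}
Take $\lambda_1=S/3$ and $\lambda_i=S$ for $i\ge2$. We have $P_\infty(S/3)\le S/3$ and $P_\infty(S)=S-\frac12\E|Z_S-S|\ge S-\frac12\sqrt S\ge S/2$. Hence $\gamma_\infty\ge(r-1)/(6r+12)$, which gives the first claim. Concavity of $P_\infty$ gives $\gamma_\infty\le K-2$. This bound is approached by taking $\lambda_i=\delta^{K-i}$, and letting first $r\to\infty$ and then $\delta\to0$.
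\end{proof}

\begin{example}\label{ex:two}
Let $S=1$ and $K=\infty$. With $E_1(\lambda)=\int_\lambda^\infty e^{-t}\,dt/t$,
\[
\gamma_\infty=\max_{\lambda>0}\frac{\lambda E_1(\lambda)}{\frac1{r-1}+1-e^{-\lambda}}.
\]
(The function $\lambda E_1(\lambda)$ also governs the large market limit of the minimax regret in \cite{ABB22}.) For $r=2$, numerical evaluation gives $\eta\approx0.41$, $0.20$, $0.10$, $0.11$ for $N=1,2,3,4$, after which $\eta$ rises to about $0.18$. For $r=10$, the limit is about $0.47$.
\end{example}

\subsection{The best market size}
By Proposition~\ref{prop:U}, the worst case ELR is minimized at $N_0-1$ or $N_0$ buyers. Let $N^*(r)$ be any minimizer.

\begin{proposition}\label{prop:best}
Fix $S$ and $K$, and let $r\to\infty$. If $3\le K<\infty$, then $N^*(r)=\Theta\big(r^{1/(K-1+1/S)}\big)$. If $K=\infty$, then
\[
N^*(r)=(1+o(1))\,\frac{S(\ln r)^2}{\ln\ln r}.
\]
\end{proposition}
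\begin{proof}
See Appendix~\ref{app:best}.
\end{proof}

\section{Discussion}\label{sec:discussion}
\begin{enumerate}[(a)]
\item \textit{On the order of limits}: For a fixed prior with finite support, the loss is at most $x_1(S-P_N(s_1))$, which tends to zero. This convergence is not uniform over $\mathcal D_{r,K}$ when $K\ge3$. The bad priors are those under which only a bounded number of the $N$ buyers are expected to have high values.
\item \textit{On the results of \cite{AH10}}: Their single item formula is the true worst case ELR exactly when $\gp\le\gr$. This includes $K=2$, $N=1$, and all $N<N_0$. Their upper bounds hold for every $N$ if the prior is regular, since breaking ties by value is then optimal. For $K\ge3$ and general priors, their Proposition~6, the upper bound in their Proposition~8, and the decay in their Corollary~3 fail for all large $N$.
\item \textit{On revenue guarantees}: Welfare is at least revenue, so a revenue share of $\alpha$ implies $\eta\le1-\alpha$. For one item, two buyers, and $r=2$, the optimal share $\alpha\approx0.746$ of \cite{ABB23} gives $\eta\le0.254$. The exact value for $K=\infty$ is about $0.205$. The optimal share increases with $N$ \cite{A27}, so bounds of this kind cannot exhibit the rise in Proposition~\ref{prop:U}.
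\end{enumerate}

\section{Conclusions}\label{sec:conclusion}
With i.i.d.\ buyers and at least three possible values, competition reduces the worst case loss from the reserve price and raises the worst case loss from ironing. The worst case ELR is the larger of the two. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
\textbf{Case ($S$ identical items, i.i.d.\ buyers)} & \textbf{Result}\\ \hline
All $r$, $K$, and $N\ge S$ & $\eta=\gamma/(1+\gamma)$, \ $\gamma=\max\{\gr,\gp\}$\\ \hline
Finite $K$, $r\to\infty$ & $\eta\to1-1/(K-1+S/N)$\\ \hline
$K\ge3$, $N\to\infty$ & $\eta\to\gamma_\infty/(1+\gamma_\infty)\ge(r-1)/(7r+11)$\\ \hline
Best $N$ for finite $K\ge3$, $r\to\infty$ & $\Theta(r^{1/(K-1+1/S)})$\\ \hline
Best $N$ for $K=\infty$, $r\to\infty$ & $(1+o(1))\,S(\ln r)^2/\ln\ln r$\\ \hline
\end{tabular}
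\caption{Worst case efficiency loss when ironing is taken into account.}\label{tab:summary}
\end{table}

Lemmas~\ref{lem:transport} and~\ref{lem:reserve} below use the binomial form of $P_N$. It would be interesting to know for which other feasibility constraints, such as matroids, the worst case is still the larger of a reserve term and a pooling term.

\appendix
\section{Proof of Proposition \ref{prop:main}}\label{app:main}
Call a pair $(a,f)$ \emph{admissible} if $a\in(0,1)$ and $f:(0,1]\to[0,1]$ is nonincreasing and left continuous, takes at most $K$ values, equals $1$ on $(0,a]$, and satisfies $f\le\omega_a$. For $K=\infty$ there is no restriction on the number of values. Let $\bar f\triangleq\frac1{1-a}\int_a^1f$, and define
\[
F_n(f)\triangleq\int_0^1y_nf,\qquad G_n(a,f)\triangleq P_n(a)+\big(P_n(1)-P_n(a)\big)\bar f.
\]
With $n$ buyers and value function $f$, these are the welfare of the efficient rule and the welfare of the rule that pools $(a,1]$. They are equal if $n\le S$. With $\bar y\triangleq(S-P_N(a))/(1-a)$, for any $\rho$ we have
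\begin{equation}\label{eq:linear}
F_N(f)-\rho G_N(a,f)=(1-\rho)P_N(a)+\int_a^1(y_N-\rho\bar y)f.
\end{equation}

\begin{lemma}\label{lem:adm}
$1+\gp$ is the supremum of $(\sigma+F_N(f))/(\sigma+G_N(a,f))$ over admissible pairs.
\end{lemma}
\begin{proof}
Let $K$ be finite. The ratio in \eqref{eq:pool} is that of the admissible pair with $a=s_1$ and $f=\omega_a(s_i)$ on $(s_{i-1},s_i]$. We call this the pair of the grid.

Conversely, let $(a,f)$ be admissible, with $f=f_i$ on $(s_{i-1},s_i]$, where $a=s_1<\dots<s_k=1$ and $k\le K$. Put $\rho=1+\gp$ in \eqref{eq:linear}. Since $y_N$ is nonincreasing, there is an $m\ge1$ such that the coefficient of $f_i$ is positive for $2\le i\le m$ and nonpositive for $i>m$. Raise $f_i$ to $\omega_a(s_i)$ in the first range, and lower it to $0$ in the second. This does not decrease \eqref{eq:linear}, and it produces the pair of the grid $\{s_1,\dots,s_m\}\cup\{1\}$. Hence $F_N-\rho G_N\le(\rho-1)\sigma$, as required.

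For $K=\infty$, approximate $f$ from below by step functions.
\end{proof}

The next two lemmas compare $n$ buyers with $n+1$ buyers.

\begin{lemma}\label{lem:transport}
Let $n>S$ and $T\triangleq P_{n+1}^{-1}\circ P_n$. Then
\[
\theta(u)\triangleq\frac{T(u)}{1-T(u)}\cdot\frac{1-u}u
\]
takes values in $(0,1)$ and is nonincreasing on $(0,1)$.
\end{lemma}
\begin{proof}
Since $P_{n+1}>P_n$ on $(0,1)$, we have $0<T(u)<u$ there. Suppose that $u_0<u_1$ and $\theta(u_0)<\theta(u_1)$. Put $\theta=\theta(u_0)$, $\kappa=1-\theta$, and $A(u)=\theta u/(1-\kappa u)$. The map $A$ multiplies the odds $u/(1-u)$ by $\theta$, so $A(u_0)=T(u_0)$ and $A(u_1)<T(u_1)$. Define
\[
g(u)\triangleq(1-\kappa u)\big(P_{n+1}(A(u))-P_n(u)\big).
\]
Then $g(0)=g(u_0)=g(1)=0$ and $g(u_1)<0$. Also $g'(1)=0$, because $y_n(1)=y_{n+1}(1)=0$. By the mean value theorem, $g'$ is zero, negative, positive, and zero at four successive points. So $g''$ is negative, positive, and negative at three successive points of $(0,1)$.

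Differentiating twice gives
\[
g''(u)=\frac{\theta^2y_{n+1}'(A(u))}{(1-\kappa u)^3}-(1-\kappa u)y_n'(u)+2\kappa y_n(u).
\]
Substitute \eqref{eq:yprime} and $1-A(u)=(1-u)/(1-\kappa u)$, and multiply by the positive function $(1-\kappa u)^{n+2}u^{1-S}(1-u)^{S-n}$. The result is
\[
-c_{n+1}\theta^{S+1}+c_n\frac{(1-\kappa u)^{n+3}}{1-u}
+2\kappa n(1-\kappa u)^{n+2}\sum_{j=0}^{S-1}\binom{n-1}j\Big(\frac{1-u}u\Big)^{S-1-j}.
\]
Since $1-\kappa u=\theta+\kappa(1-u)$, the second term is a nonnegative combination of the convex functions $(1-u)^j$ with integer $j\ge-1$. The third term is a product of nonnegative, nonincreasing, convex functions, so it is convex. The whole expression is therefore convex, and it cannot be positive between two points where it is negative. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $n>S$, and let $(a,f)$ be admissible. Then $(\tilde a,\tilde f)\triangleq(T(a),f\circ T^{-1})$ is admissible, $F_{n+1}(\tilde f)=F_n(f)$, and $G_{n+1}(\tilde a,\tilde f)\le G_n(a,f)$. The inequality is strict if $\bar f>0$. In particular, $\gp$ is nondecreasing in $N\ge S$.
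\end{lemma}
\begin{proof}
For $a\le u<1$, Lemma~\ref{lem:transport} gives
\begin{equation}\label{eq:omega}
\omega_{T(a)}(T(u))=\frac{\theta(a)}{\theta(u)}\,\omega_a(u)\ge\omega_a(u).
\end{equation}
So the new pair is admissible. The identity $P_{n+1}\circ T=P_n$ gives $F_{n+1}(\tilde f)=F_n(f)$ and $P_{n+1}(\tilde a)=P_n(a)$.

It remains to compare the means. For $t\in(0,1)$, let $u_t\triangleq\sup\{u:f(u)>t\}\in[a,1)$. The mean of $f$ on $(a,1]$ and the mean of $\tilde f$ on $(\tilde a,1]$ are, respectively,
\[
\int_0^1\Big(1-\frac{1-u_t}{1-a}\Big)dt\qquad\text{and}\qquad\int_0^1\Big(1-\frac{1-T(u_t)}{1-T(a)}\Big)dt.
\]
The function $(1-T(u))/(1-u)=1/\big(1-(1-\theta(u))u\big)$ is strictly increasing by Lemma~\ref{lem:transport}. So the second integrand is at most the first, and it is smaller whenever $u_t>a$. The last claim follows from Lemma~\ref{lem:adm}, since $\gp=0$ at $N=S$ and $\gp\ge0$ always.
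\end{proof}

The next lemma bounds the welfare lost below the reserve price.

\begin{lemma}\label{lem:reserve}
For any grid $b=s_1\le\dots\le s_K=1$ with $1/r\le b<1$,
\[
\sum_{i=2}^K\frac{\Delta_i}{s_i}\le\gr\,p(b)\,\frac{1-b}{1-1/r}.
\]
\end{lemma}
\begin{proof}
Write $y=y_N$ and $q=1/r$. The function
\[
m(u)\triangleq-\frac{(1-u)y'(u)}{y(u)}=(N-S)\frac{\Prob[B_{N-1,u}=S-1]}{\Prob[B_{N-1,u}\le S-1]}
\]
is nonnegative and nondecreasing on $(0,1)$, as is seen by dividing each term of the denominator by the numerator. Hence $-uy'(u)/y(u)=m(u)u/(1-u)$ is nondecreasing. It follows that $y(tu)/y(u)$ is nondecreasing in $u$ for each $t\in(0,1)$. Integrating over $t$ shows that $p/y$ is nondecreasing.

Let $\beta=(1-q)/(1-b)$. The map $h(u)=1-\beta(1-u)$ takes $[b,1]$ onto $[q,1]$, and $h(u)\le u$. The logarithmic derivative of $y(h(u))/y(u)$ is $(m(u)-m(h(u)))/(1-u)\ge0$. So, for $b\le u<1$,
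\[
\frac{y(h(u))}{y(u)}\ge\frac{y(q)}{y(b)}\ge\frac{p(q)}{p(b)}.
\]
Integrating gives $P_N(h(s_i))-P_N(h(s_{i-1}))\ge\beta\Delta_i\,p(q)/p(b)$. Now use the grid $(h(s_i))_i$ in \eqref{eq:res}, together with $h(s_i)\le s_i$.
\end{proof}

The last lemma reduces several ironed intervals to one. It writes the ironed revenue curve as a mixture of triangles, a shape that is also central in \cite{AHNPY15}.

\begin{lemma}\label{lem:decomp}
Take a prior in $\mathcal D_{r,K}$, scaled so that $v(b)=1/b$, and suppose that $b>s_1$. Let $ba_1<\dots<ba_J$ be the block endpoints in $(0,b)$. Define
\[
f(t)\triangleq\frac{v(bt)-1/b}{x_1-1/b},\qquad t\in(0,1].
\]
Then $f$ is a convex combination of functions $f_1,\dots,f_J$ such that each $(a_j,f_j)$ is admissible.
\end{lemma}
\begin{proof}
The function $H(t)\triangleq(\overline R(bt)-t)/(bx_1-1)$ is concave and piecewise affine on $[0,1]$, with kinks at the $a_j$. It vanishes at $0$ and $1$, and $H'(0)=1$. The function $t\,\omega_{a_j}(t)$ has the same properties, with its only kink at $a_j$. Matching the changes of slope gives $H(t)=t\sum_j\alpha_j\omega_{a_j}(t)$ with all $\alpha_j>0$. Comparing slopes at $0$ gives $\sum_j\alpha_j=1$.

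Let $\Omega\triangleq\sum_j\alpha_j\omega_{a_j}$. It is continuous, equals $1$ on $(0,a_1]$, and decreases strictly to $0$ on $[a_1,1]$. Since $uv(u)\le\overline R(u)$, with equality at block endpoints, we have $f\le\Omega$ and $f(a_j)=\Omega(a_j)$. Define $\tau(t)\in[a_1,1]$ by $\Omega(\tau(t))=f(t)$. Then $\tau$ is a nondecreasing, left continuous step function with at most $K$ values. Moreover, $\tau(t)\ge t$ for all $t$, and $\tau(t)\le a_j$ for $t\le a_j$. The functions $f_j\triangleq\omega_{a_j}\circ\tau$ therefore have the required properties.
\end{proof}

We now prove the proposition. It suffices to treat finite $K$, since the case $K=\infty$ follows by taking suprema.

\paragraph{Upper bound.} Let $\rho=1+\gamma$. By Proposition~\ref{prop:structure}, it is enough to show that $\MSW\le\rho W^*$. Scale the prior so that $\overline R(b)=1$. Then $v(b)=1/b$ and $x_i\le1/s_i$ for all $i$. In particular $x_k\le1$, so $1/b\le x_1\le r$. Applying Lemma~\ref{lem:reserve} to the quantiles $s_i\ge b$ gives
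\begin{equation}\label{eq:excluded}
\int_b^1y_Nv\le\gamma P_N(b)\,\frac{r(1-b)}{b(r-1)},
\end{equation}
which is trivial if $b=1$. We claim that
\begin{equation}\label{eq:served}
\int_0^b(y_N-\rho Q^*)v\le-\frac{\gamma P_N(b)}b+\Big(r-\frac1b\Big)\frac{\gamma P_N(b)}{r-1}.
\end{equation}
The left sides of \eqref{eq:excluded} and \eqref{eq:served} add up to $\MSW-\rho W^*$, and the right sides add up to zero. So only \eqref{eq:served} remains to be proved.

Both $y_N$ and $Q^*$ have integral $P_N(b)$ on $(0,b]$. Hence the constant part $1/b$ of $v$ contributes the first term on the right of \eqref{eq:served}. This settles the case $b=s_1$. If $b>s_1$, then by Lemma~\ref{lem:decomp} and $x_1\le r$ it suffices to show, for each $j$, that
\begin{equation}\label{eq:layer}
\int_0^b\big(y_N(u)-\rho Q^*(u)\big)f_j(u/b)\,du\le\frac{\gamma P_N(b)}{r-1}.
\end{equation}
Since $ba_j$ is a block endpoint and $Q^*$ is nonincreasing, Chebyshev's integral inequality on $(ba_j,b]$ gives
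\[
\int_0^bQ^*(u)f_j(u/b)\,du\ge P_N(ba_j)+\big(P_N(b)-P_N(ba_j)\big)\bar f_j.
\]
Let $M$ be the number of buyers with quantile at most $b$. Conditioning on $M$ gives $P_N(bt)=\E P_M(t)$ for $t\in[0,1]$. So the left side of \eqref{eq:layer} is at most $\E[F_M(f_j)-\rho G_M(a_j,f_j)]$.

If $M\le S$, the quantity inside this expectation is nonpositive, because $F_M=G_M\ge0$. If $S<M\le N$, it is at most $\gamma\sigma$, by Lemmas~\ref{lem:adm} and~\ref{lem:mono}. In both cases it is at most $\gamma\min\{S,M\}/(r-1)$. Taking expectations proves \eqref{eq:layer}.

\paragraph{Lower bounds.} Take a grid in \eqref{eq:res}, delete repeated points, and set $x_i=1/s_i$. Then increase $s_1$ by a small $\epsilon>0$, keeping the values fixed. Now $R_1>1=R_i$ for $i\ge2$, so all blocks after the first have negative slope. Every optimal auction serves only the value $r$ and has $W=rP_N(1/r+\epsilon)$. As $\epsilon\to0$, the ratio $\MSW/W-1$ tends to the objective in \eqref{eq:res}.

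Next, take an admissible pair $(a,f)$ and $\epsilon\in(0,1)$. Let $v=r$ on $(0,a]$ and $v=1+(r-1)(1-\epsilon)f$ on $(a,1]$. This prior is in $\mathcal D_{r,K}$. The chord from $(a,ra)$ to $(1,1)$ has height $u+(r-1)u\,\omega_a(u)$ at $u$. Every point $(s_i,R_i)$ with $a<s_i<1$ lies strictly below it. By Proposition~\ref{prop:structure}, every optimal auction has $\int_0^aQ=P_N(a)$, and $Q$ is constant on $(a,1]$. Since $\int_0^1Q\le S$, we get $W\le S+(r-1)G_N(a,f)$. On the other hand, $\MSW\to S+(r-1)F_N(f)$ as $\epsilon\to0$. By Lemma~\ref{lem:adm}, $\eta\ge\gp/(1+\gp)$.

All of these bounds apply to every optimal auction, which proves the last sentence of the proposition. \qed

\section{Proof of Proposition \ref{prop:U}}\label{app:U}
The ratio
\[
\ell(u)\triangleq\frac{y_{N+1}(u)}{y_N(u)}=\frac{N+1}N\Big(1-u\,\frac{\Prob[B_{N-1,u}=S-1]}{\Prob[B_{N-1,u}\le S-1]}\Big)
\]
is strictly decreasing on $(0,1)$. Let $q=1/r$. Passing from $N$ to $N+1$ multiplies each $\Delta_i$ in \eqref{eq:res} by at most $\ell(q)$. It multiplies $p(q)$ by a factor that exceeds $\ell(q)$ and does not depend on the grid. Thus $\gr$, which is positive, strictly decreases. Also, $\gr\le(S-P_N(q))/P_N(q)\to0$.

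We have $\gp=0$ at $N=S$. Let $N>S$. Then $y_N$ is strictly decreasing, so an admissible $f$ with three values has $F_N>G_N$. Hence $\gp>0$.

The supremum in Lemma~\ref{lem:adm} is then attained. Indeed, $F_N-G_N\le\int_a^1y_N\omega_a$, and this tends to $0$ as $a\to0$ or $a\to1$. Along a maximizing sequence, $a$ therefore stays in a compact subset of $(0,1)$. By Helly's selection theorem, a subsequence converges almost everywhere to an admissible pair, and $F_N$ and $G_N$ converge along it.

A maximizer has $\bar f>0$, since otherwise $F_N=G_N$. The strict inequality in Lemma~\ref{lem:mono} now shows that $\gp$ is larger at $N+1$ than at $N$. The statements about $\eta$ follow from Proposition~\ref{prop:main}. \qed

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}
Since $\gr\to0$ and $\gp$ increases with $N$, we must show that $\sup_N\gp=\gamma_\infty$. Suprema over $N$ and $K$ commute, so we may take $K$ finite.

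Given $\lambda_1\le\dots\le\lambda_{K-1}$, put $s_i=\lambda_i/N$ for $i<K$ in \eqref{eq:pool}. Then $P_N(s_i)\to P_\infty(\lambda_i)$ and $\omega_{s_1}(s_i)\to\lambda_1/\lambda_i$, while the sum in the denominator tends to $0$. Hence $\sup_N\gp\ge\gamma_\infty$.

Conversely, fix $n>S$ and a grid in \eqref{eq:pool} for $n$ buyers. Points equal to $1$ contribute nothing, so we may assume that $s_{K-1}<1$. For $N\ge n$ and $i<K$, define $s_i^N$ by $P_N(s_i^N)=P_n(s_i)$. The functions $P_N(\lambda/N)$ converge to $P_\infty(\lambda)$, which is continuous and increases strictly from $0$ to $S$. So $Ns_i^N\to\lambda_i$, where $P_\infty(\lambda_i)=P_n(s_i)$. Repeated use of \eqref{eq:omega} gives
\[
\omega_{s_1}(s_i)\le\lim_{N\to\infty}\omega_{s_1^N}(s_i^N)=\lambda_1/\lambda_i.
\]
Use this bound in the numerator of \eqref{eq:pool}, and drop the sum from the denominator. The ratio is then at most $1+\gamma_\infty$. \qed

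\section{Proof of Proposition \ref{prop:best}}\label{app:best}
By Proposition~\ref{prop:U}, if $\gr>\gp$ at $N_1$ and $\gr<\gp$ at $N_2$, then $N_1\le N^*\le N_2$. We find such $N_1$ and $N_2$. A union bound gives
\begin{equation}\label{eq:union}
1-(Nu)^S\le\frac{y_N(u)}N\le\frac{p(u)}N\le1.
\end{equation}

\subsection*{Finite $K$}
Let $d=K-2+1/S$, $\delta=r^{-1/(d+1)}$, and $N=\lceil c/\delta\rceil$, where $c>0$ is fixed. Put
\[
\xi\triangleq(N/r)^{1/d}=(c^{1/d}+o(1))\,\delta.
\]
Below, $r$ is large in terms of $c$, and the constants in $O(\cdot)$ depend only on $K$ and $S$. For $t\in(0,1)$, the \emph{$t$-grid} is given by $Ns_i=t^{K-1-i+1/S}$ for $i<K$. It has $Ns_1=t^d$. By \eqref{eq:union}, it also has $\Delta_i/s_i\ge N(1-t)^2$ for $2\le i\le K-1$.

\emph{Small $c$.} The $\xi$-grid has $s_1=1/r$ and $\Delta_K\ge S-\xi^{1/S}\ge1/2$. Hence
\[
\gr\ge(K-2)(1-\xi)^2+\frac1{2N}.
\]
If $c$ is small enough, this exceeds $K-2$, whereas $\gp\le K-2$ by the proof of Corollary~\ref{cor:r}.

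\emph{Large $c$.} Let $c\ge1$, and use the $\delta$-grid in \eqref{eq:pool}. For $i<K$ we have $s_i\le1/N\le\delta$, so
\[
(1-\delta)s_1/s_i\le\omega_{s_1}(s_i)\le s_1/s_i.
\]
The numerator is therefore at least $(K-1)Ns_1(1-\delta)^3$. Since $\sigma=O(\delta^{d+1})$, the denominator is at most $Ns_1(1+O(\delta))$. Thus $\gp\ge K-2-O(\delta)$.

Now take any grid in \eqref{eq:res}. For $2\le i\le K-1$, concavity gives
\[
\Delta_i/s_i\le p(s_i)(1-s_{i-1}/s_i)\le N.
\]
The product of $Ns_{K-1}$ and the $K-2$ ratios $s_{i-1}/s_i$ is $N/r=\xi^d$. So either one of the ratios is at least $\xi$, or $Ns_{K-1}\ge\xi^{1/S}$. In the first case, one of these terms is at most $N(1-\xi)$. For the second case, note that for $Nu\le\xi^{1/S}$,
\[
1-\frac{y_N(u)}N\ge\binom{N-1}Su^S(1-u)^N\ge\frac{(Nu)^S}{2\cdot S!}.
\]
This gives $p(s_{K-1})\le p(\xi^{1/S}/N)\le N(1-c'\xi)$, where $c'=1/(2(S+1)!)$.

Finally, $\Delta_K\le S$, and $p(1/r)\ge N(1-\xi^2)$ because $dS\ge2$. In both cases, therefore,
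\[
\gr\le\frac{K-2-c'\xi+S/N}{1-\xi^2}\le K-2-c'c^{1/d}\delta+O(\delta).
\]
If $c$ is large enough, this is less than $\gp$. Hence $N^*=\Theta(1/\delta)$.

\subsection*{$K=\infty$}
Here the constants in $O(\cdot)$ depend only on $S$. By \eqref{eq:union} and $\int_{1/N}^1y_N(u)\,du/u\le NS$, for $Na\le1/2$ we have
\begin{equation}\label{eq:log}
\frac1N\int_a^1\frac{y_N(u)}u\,du=\ln\frac1{Na}+O(1),\qquad
\Gamma(a)\triangleq\frac1{p(a)}\int_a^1\frac{y_N(u)}u\,du=\ln\frac1{Na}+O(1).
\end{equation}
By Lemma~\ref{lem:reserve}, applied to finer and finer grids, $\Gamma$ is nonincreasing on $(0,1)$.

Let $L=\ln r$ and $N=\lceil cSL^2/\ln L\rceil$, where $c>0$ is fixed. Then $\gr=\Gamma(1/r)=L-(2+o(1))\ln L$. We show that
\begin{equation}\label{eq:poolasym}
\gp=L-(1+1/c+o(1))\ln L.
\end{equation}
This gives $\gr>\gp$ for $c<1$ and $\gr<\gp$ for $c>1$, once $r$ is large, and so completes the proof.

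For the lower bound in \eqref{eq:poolasym}, take $a=L/(Nr)$ and $f=\omega_a$. On $(a,1]$ we have $a/u-a\le f(u)\le a/u$. By \eqref{eq:log},
\[
rF_N\ge L\big(L-\ln L-O(1)\big).
\]
Moreover,
\[
r(\sigma+G_N)\le O(1)+L+\frac{SL\ln(1/a)}{N(1-a)}=L+(1/c+o(1))\ln L.
\]
Dividing and using Lemma~\ref{lem:adm} gives the lower bound.

For the upper bound, fix $\epsilon>0$ and let $\rho=L-(1+1/c-\epsilon)\ln L$. We show that, for large $r$, every admissible pair satisfies $F_N-\rho G_N\le(\rho-1)\sigma$. Put $\lambda=Na$, and recall that $f(u)\le a/u$.

If $\lambda\ge r^{-1/2}$, then $\Gamma(a)\le L/2+O(1)$. Hence $F_N\le P_N(a)(1+\Gamma(a))\le\rho G_N$.

If $\lambda<r^{-1/2}$, then $\bar y\ge S-r^{-1/2}$. Since $y_N\le N$, we have $y_N-\rho\bar y\le\kappa y_N$, where
\[
\kappa\triangleq1-\frac{\rho(S-r^{-1/2})}N=1-(1/c+o(1))\frac{\ln L}L.
\]
By \eqref{eq:linear}, \eqref{eq:union}, and \eqref{eq:log}, there is a constant $C$ such that
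\[
F_N-\rho G_N\le\lambda\big(\kappa\ln(1/\lambda)-\rho+C\big)\le e^{-(\rho-C)/\kappa},
\]
where the last step maximizes over $\lambda>0$. Now $(\rho-C)/\kappa=L-(1-\epsilon+o(1))\ln L$, so the right side is $L^{1-\epsilon+o(1)}/r$. For large $r$ this is less than $(\rho-1)\sigma=(1+o(1))SL/r$. This proves \eqref{eq:poolasym}. \qed

\end{document}
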